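\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Sum-of-Cones Reformulation and a Short Proof of Second-Order Cone Representability for a Bilinear Equation over a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear equation in bounded variables is a basic nonconvex substructure of the optimal power flow problem. Kocuk, Dey and Sun showed that the convex hull of its solutions is second-order cone representable. The existing proofs locate the extreme points and then convexify the remaining curves or surfaces case by case. We give a proof that needs neither step. After homogenization, one splitting rule decomposes every solution of a quadratic inequality into vectors that satisfy second-order cone constraints. Applying the rule to both sides of the equation yields a formula for the convex hull. The only tools are the diagonalization of a symmetric matrix and the existence of a root of a quadratic polynomial that changes sign. The same proof gives the more general theorem of Santana and Dey on an arbitrary quadratic equation over a polytope.
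\end{abstract}

\section{Introduction}

\subsection{Approaches to convexifying a single quadratic equation}

Global methods for nonconvex quadratic programs often build their relaxations one constraint at a time. It is therefore useful to know which cones are needed to describe the convex hull of one constraint together with the variable bounds. For the bilinear equations that come from $2\times2$ minors in optimal power flow, Kocuk, Dey and Sun \cite{KDS} showed that second-order cones suffice.

We know of three proofs, which fall into two groups. The first group reduces the problem to the plane. In \cite[Appendix C]{KDS}, a perturbation argument shows that an extreme point has all variables at their bounds, except possibly one pair. That pair lies on a possibly degenerate hyperbola in a rectangle, whose convexification involves several cases that are only indicated there. Dey, Santana and Wang \cite{DSW} shorten the perturbation argument and extend the result to bipartite bilinear equations, with the products included as variables. They carry out the planar analysis branch by branch, using a decomposition identity of Tawarmalani and Richard \cite{TR} and the theorem of Hillestad and Jacobsen \cite{HJ} on reverse convex constraints.

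The second approach, due to Santana and Dey \cite{SD}, handles any quadratic equation over a polytope. It brings the quadric to a normal form and classifies it through a sequence of lemmas. If the quadric is ruled, the argument recurses on the facets. Otherwise, its pieces are convexified with the help of \cite{TR} and \cite{HJ}. All three proofs also use Minkowski's theorem on extreme points and the representability of the convex hull of a finite union of compact representable sets \cite{BN}.

\subsection{Our contributions}

We give a self-contained proof that consists of one short induction and one further paragraph. The idea is to separate the equation into two inequalities \emph{before} passing to faces. To move inside an equation, one needs a line contained in the quadric. To move inside an inequality, a suitable direction of negative curvature is enough, and a dimension count supplies one unless the face is already described by two second-order cone constraints. This removes the analysis of extreme points, the classification of conics or quadrics, and the reverse convex theorem.

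Several ingredients are borrowed. The descent through faces follows \cite{SD}. The principle that the hull of an equation is the intersection of the hulls of its two inequalities is \cite[Theorem 1]{TR}. We prove the case we need directly, by a root-finding step like the one in \cite{SZ}. The conic description of a quadratic form with one negative eigenvalue is standard \cite[Section 2]{BK}, and adding homogenized cones is the usual device of disjunctive programming \cite{Balas}. Our splitting rule combines the ratio test from Carath\'eodory's theorem with a count of negative eigenvalues, of the kind used in \cite{HPRS} to bound the number of active constraints in quadratic programming.

Section \ref{sec:problem} states the theorem. Section \ref{sec:main} contains its entire proof. Section \ref{sec:compare} compares the argument and the resulting formulation with the earlier ones, and Section \ref{sec:concl} concludes.

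\section{Convex Hull Problem}\label{sec:problem}

A set is \emph{second-order cone representable} if it is a projection of the solution set of finitely many linear constraints and constraints of the form $\|Bu+e\|_2\le c^Tu+h$. Given $a\in\mathbb{R}^N$ and bounds $\underline x<\overline x$, $\underline y<\overline y$ in $\mathbb{R}^N$, let
\[
\mathcal{S}_a=\Big\{(x,y)\in\mathbb{R}^N\times\mathbb{R}^N:\ \sum_{i=1}^N a_ix_iy_i=0,\ \ \underline x\le x\le\overline x,\ \ \underline y\le y\le\overline y\Big\}.
\]

\begin{thm}[{\cite[Theorem 3.2]{KDS}}]\label{thm:kds}
The convex hull of $\mathcal{S}_a$ has a second-order cone representation.
\end{thm}

The proof does not use the special form of the equation or of the box. We therefore consider
\[
\mathcal{S}=\{z\in P: f(z)=0\},
\]
where $P=\{z\in\mathbb{R}^n:Az\le b\}$ is nonempty and bounded and $f$ is a polynomial of degree at most two. The set $\mathcal{S}_a$ has this form with $z=(x,y)$.

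\section{Sum-of-Cones Reformulation}\label{sec:main}

\subsection{Construction of the cones}

Write $w=(z,t)\in\mathbb{R}^{n+1}$. Let $q(w)=w^TQw$, with $Q$ symmetric, be the quadratic form satisfying $q(z,1)=f(z)$. Let $g_1,\dots,g_m$ be the linear forms given by $t$ and the entries of $tb-Az$, and put
\[
K=\{w: g_i(w)\ge0,\ i=1,\dots,m\}.
\]
Since $P$ is nonempty and bounded, $Az\le0$ forces $z=0$. Hence
\begin{equation}\label{eq:rays}
\text{every nonzero vector of $K$ equals $t(z,1)$ for some $t>0$ and $z\in P$.}
\end{equation}
Define the \emph{support} $\supp(w)=\{i:g_i(w)\ne0\}$. For $I\subseteq\{1,\dots,m\}$, let $L_I$ be the subspace $\{w:\supp(w)\subseteq I\}$. By \eqref{eq:rays}, $L_\emptyset=\{0\}$.

\begin{dfn}
A set $I$ is \emph{admissible for $q$} if the restriction of $q$ to $L_I$ has at most one negative eigenvalue, counted with multiplicity.
\end{dfn}

For admissible $I$, diagonalization gives a matrix $B_I$ and a vector $c_I$, possibly zero, such that $q(w)=\|B_Iw\|_2^2-(c_I^Tw)^2$ on $L_I$. Therefore
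\begin{equation}\label{eq:two}
\{w\in K\cap L_I:q(w)\le0\}=C_I^+\cup C_I^-,
\end{equation}
where $C_I^\pm=\{w\in K\cap L_I:\|B_Iw\|_2\le\pm c_I^Tw\}$. We form the Minkowski sum
\begin{equation}\label{eq:sum}
M(q)=\sum_{I\text{ admissible for }q}\big(C_I^++C_I^-\big).
\end{equation}
This is a convex cone that lies in $K$ and contains every $C_I^\pm$. Introducing one vector variable per summand makes \eqref{eq:sum} a second-order cone representation. The cone $M(-q)$ is built in the same way from $-q$.

\subsection{Splitting rule}

The next proposition is the heart of the proof.

\begin{prop}\label{prop:split}
If $w\in K$ and $q(w)\le0$, then $w\in M(q)$.
\end{prop}
\begin{proof}
We use induction on the size of $I=\supp(w)$. If $I$ is admissible, which includes $I=\emptyset$, the claim follows from \eqref{eq:two}.

Otherwise, $q$ is negative definite on a two-dimensional subspace of $L_I$. That subspace contains a nonzero solution $d$ of the single linear equation $w^TQd=0$. Then
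\begin{equation}\label{eq:line}
q(d-\tau w)=q(d)+\tau^2q(w)<0\qquad\text{for all }\tau\in\mathbb{R}.
\end{equation}
Let $\alpha$ and $\beta$ be the smallest and the largest of the ratios $g_i(d)/g_i(w)$, $i\in I$, and set
\[
u=d-\alpha w,\qquad v=\beta w-d.
\]
By the choice of $\alpha$ and $\beta$, both vectors lie in $K$ and their supports are proper subsets of $I$. By \eqref{eq:line} and induction, both lie in $M(q)$. Also $\alpha<\beta$, since otherwise $u\in L_\emptyset=\{0\}$, contrary to \eqref{eq:line}. Hence $w=(u+v)/(\beta-\alpha)\in M(q)$.
\end{proof}

\subsection{Convex hull description}

Using the proposition for both signs of $q$ gives the hull.

\begin{thm}\label{thm:main}
We have
\begin{equation}\label{eq:hull}
\conv(\mathcal{S})=\{z:(z,1)\in M(q)\cap M(-q)\}.
\end{equation}
In particular, $\conv(\mathcal{S})$ is second-order cone representable, and Theorem \ref{thm:kds} holds.
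\end{thm}
\begin{proof}
($\subseteq$) The right-hand side is convex, and it contains $\mathcal{S}$ by Proposition \ref{prop:split} applied to $q$ and to $-q$.

($\supseteq$) Let $w=(z,1)\in M(q)\cap M(-q)\subseteq K$. If $q(w)=0$, then $z\in\mathcal{S}$. Otherwise, by symmetry, assume $q(w)>0$. By \eqref{eq:two} and \eqref{eq:sum}, $w$ is a finite sum $\sum_jw_j$ with $w_j\in K$ and $q(w_j)\le0$. The quadratic $\tau\mapsto q(w_j+\tau w)$ is nonpositive at $0$ and has leading coefficient $q(w)>0$, so it has a root $\tau_j\ge0$. Thus
\[
w=\sum_j\frac{w_j+\tau_jw}{1+\sum_k\tau_k}
\]
expresses $w$ as a sum of zeros of $q$ in $K$. By \eqref{eq:rays}, each nonzero term equals $t_j(z_j,1)$ with $t_j>0$ and $z_j\in\mathcal{S}$. Comparing coordinates gives $\sum_jt_j=1$ and $z=\sum_jt_jz_j\in\conv(\mathcal{S})$.
\end{proof}

No closure is taken in \eqref{eq:hull}. The form $q$ may be singular, $P$ need not be full-dimensional, and $\mathcal{S}$ may be empty. The representability statement in this generality is \cite[Theorem 1]{SD}.

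\section{Comparison to Earlier Proofs}\label{sec:compare}

Nothing in this section is needed for the proof above.

\subsection{The planar case}

An example shows what becomes of the hyperbolas in \cite{KDS,DSW}. Take $f=xy-1$ and $P=[1/2,2]^2$, so that $q=xy-t^2$. The form $-q$ has one negative eigenvalue. No splitting is needed, and the slice $t=1$ of $M(-q)$ is $P\cap\{xy\ge1\}$. The form $q$ has two negative eigenvalues, so the rule splits each interior solution of $xy\le1$ into solutions on the boundary of $P$. The boundary solutions make up the left and bottom sides, and the slice of $M(q)$ is the triangle $P\cap\{x+y\le5/2\}$. Formula \eqref{eq:hull} returns the region between the arc and its chord.

In \cite{DSW,SD}, the reduction to a face and the polyhedrality of the reverse convex side are separate arguments, and the second is quoted from \cite{HJ}. Here the same induction does both jobs. It does not depend on how many branches meet the box or on whether the hyperbola degenerates.

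\subsection{Size of the formulation}

The sum \eqref{eq:sum} has at most $2^{m+1}$ terms, and $m=4N+1$ for $\mathcal{S}_a$. The disjunction in \cite{KDS} has $O(N4^N)$ pieces. The splitting rule also achieves this smaller order, as we show in Appendix \ref{app:size}.

\begin{prop}\label{prop:size}
For $\mathcal{S}=\mathcal{S}_a$, formula \eqref{eq:hull} remains valid when each of $M(q)$ and $M(-q)$ is restricted to a suitable set of $O(N4^N)$ summands, all of dimension at most three.
\end{prop}

\section{Conclusion}\label{sec:concl}

We described the convex hull of a quadratic equation over a polytope as a slice of the intersection of two sums of cones. This gives one elementary proof of the theorem of Kocuk, Dey and Sun and of its generalization by Santana and Dey. Like the earlier formulations, ours has exponential size. We have not treated the extension in \cite{DSW} that keeps the individual products as variables, and it would be interesting to find an equally short argument for it.

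\appendix
\section{Proof of Proposition \ref{prop:size}}\label{app:size}

Here $q(x,y,t)=\sum_ia_ix_iy_i$, and the supports of the nonzero vectors of $K$ correspond to the nonempty faces of the box. Call a variable $x_i$ or $y_i$ \emph{free} in such a support $I$ if both of its bound constraints belong to $I$. Call $I$ \emph{small} if its free variables lie in one pair $\{x_k,y_k\}$. The small supports come from $4^N$ vertices, $N4^N$ edges and $N4^{N-1}$ rectangles, and each has $\dim L_I\le3$. Keep only the small admissible supports in \eqref{eq:sum}.

It suffices to check that Proposition \ref{prop:split} still holds, since the proof of Theorem \ref{thm:main} then applies unchanged. The only new case in the induction is a nonzero $w$ whose support $I$ is not small. Then $I$ has two free variables with different subscripts. Their unit vectors span a plane in $L_I$ on which $q$ vanishes. Choose $d\ne0$ in this plane with $w^TQd=0$. For every $\tau$, we have $q(d-\tau w)=\tau^2q(w)\le0$. Moreover $d-\tau w\ne0$, because $d$ is nonzero with last coordinate $0$, while the last coordinate of $w$ is positive. These two facts are all that the induction step uses from \eqref{eq:line}. The same argument applies to $-q$. \qed

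\end{document}
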